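# Intractability of the Minimum Leader Set Problem for $k$-distant Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study minimum leader sets for Laplacian controllability of unweighted $k$-distant trees with $n$ vertices. Assume that $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. We prove that for every fixed $k\ge5$, no polynomial-time algorithm finds or counts the minimum leader sets, even when the maximum degree is at most 9. If leaders must be chosen from a given set of candidates, lobsters of maximum degree 4 are already hard: under the same assumption, the optimum cannot be approximated in polynomial time within a factor $c\log n/\log\log n$, for some $c>0$. The proofs use a fixed finite list of branches to prescribe the zeros of Laplacian eigenvectors at selected vertices of the spine.

## 1. Introduction

A consensus network is steered through some of its agents, called leaders. Each leader needs its own link to the controller, so one wants as few as possible. Dai [1] asks how to find the minimum leader sets and how many there are, and takes up these questions for $k$-distant trees. That paper identifies four families of minimal eigenvector supports in lobsters and builds an algorithm on them. The algorithm succeeds on most random instances, but the experiments show that many supports are missing from the list.

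It is natural to expect that a longer list, or dynamic programming, would give an efficient exact algorithm. For fixed $k$ and bounded degree, a $k$-distant tree is a chain of pieces from a finite list, and its Laplacian is a banded matrix with bounded integer entries. We show that this expectation fails under the standard hypothesis

$$\mathrm{NP}\not\subseteq\mathrm{DTIME}\big(n^{O(\log\log n)}\big),\tag{H}$$

which follows from the Exponential Time Hypothesis (ETH).

- Under (H), for every fixed $k\ge5$, minimum leader sets of $k$-distant trees of maximum degree at most 9 can be neither found nor counted in polynomial time. Here every vertex is allowed to be a leader (Theorem 3 and Corollary 1).
- Under (H), choosing leaders from given candidates is hard to approximate within $c\log n/\log\log n$. This holds for the lobsters in the experiments of [1], where each spine vertex carries at most two pendant paths of length at most 2 (Theorem 2).

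Our reductions take time $n^{O(\log\log n)}$. This is why we assume (H) rather than $\mathrm P\ne\mathrm{NP}$.

### 1.1 Graphical Model and Notations

All trees are undirected and unweighted, and $L$ denotes the Laplacian. A *spine* is a longest path. A tree is *$k$-distant* if all its vertices lie within distance $k$ of some spine. *Lobsters* are the 2-distant trees.

For a leader set $S$ with complement $\bar S$, the followers obey $\dot x_{\bar S}=-L_{\bar S,\bar S}\,x_{\bar S}-L_{\bar S,S}\,x_S$, with input $x_S$. We call $S$ *controlling* if this system is controllable. A *minimum leader set* is a controlling set of least size. We write $[m]=\{1,\dots,m\}$.

### 1.2 Literature Review

The model goes back to Tanner [2]. Controllability criteria are known for paths and cycles [4], for trees [5], and for starlike trees [6]. Dai [1,3] describes the controlling sets as those that meet every minimal eigenvector support, called there an MPCS.

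The closest lower bound is due to Olshevsky [7]. He encoded hitting set in eigenvector supports and proved logarithmic hardness of approximation for general symmetric matrices. See [8] for the relation with set cover, and the survey [9] for later work, including selection from given actuators. Olshevsky's reduction chooses the eigenvectors first and then computes the matrix, which cannot be done when the matrix must be the Laplacian of a tree. We know of no earlier lower bound for $k$-distant trees with $k$ fixed.

Schur complements on trees and transfer matrices are standard tools. Computing with products in a noncommutative group is an idea familiar from Barrington [10]. In Lemma 4 we divide by a polynomial that has few zeros on the torus and pass to Fourier series. This device comes from the construction of homoclinic points by Lind, Schmidt and Verbitskiy [11].

### 1.3 Preliminary Results

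**Proposition 1** (see [1, Proposition 1]). A set $S$ is controlling if and only if no eigenvector of $L$ vanishes on $S$.

In particular, if two leaves have the same neighbor, every controlling set contains one of them. We also use the following facts.

- (F1) Integer polynomials in one variable can be factored over $\mathbb Q$ in polynomial time [12].
- (F2) For some $c_0>0$, approximating set cover within $c_0\log\sigma$ is NP-hard, where $\sigma$ is the size of the instance [13].
- (F3) Counting the satisfying assignments of a monotone 2-CNF formula is #P-complete under polynomial-time Turing reductions [14].
- (F4) Under ETH, 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [15].

Section 2 encodes trees as words and introduces two alphabets. Section 3 shows how to prescribe zeros of eigenvectors. Section 4 proves the hardness results, and Section 5 lists what remains open.

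## 2. Trees as Words

### 2.1 Three Definitions

**Definition 1.** A *branch* is a rooted tree, to be attached by one edge at its root. We write $B=[B_1,\dots,B_d]$ if $B_1,\dots,B_d$ are the branches hanging from its root. The paths are $P_1=[\,]$ and $P_{i+1}=[P_i]$.

Let $L_B$ be the principal submatrix of the Laplacian on an attached copy of $B$. It is positive definite. Put

$$p_B=\det(L_B-\lambda I),\qquad q_B=\prod_i p_{B_i},\qquad D_B=\frac{p_B}{q_B},\qquad s_B=1-\frac1{D_B}.$$

The branch is *simple* if the $B_i$ are simple and the $p_{B_i}$ are pairwise coprime.

Expanding the determinant at the root gives

$$D_B=1-\lambda+\sum_i s_{B_i}.\tag1$$

**Definition 2.** A *letter* $x$ is a finite collection of branches. Its *poles* are the roots of $\prod_{B\in x}p_B$, and

$$f_x=2-\lambda+\sum_{B\in x}s_B.$$

A letter is *simple* if its branches are simple and their polynomials $p_B$ are pairwise coprime. The empty letter is denoted by $o$. The only nonsimple letter we use is the *marker* $*$, which consists of two copies of $P_1$, called its first and second leaves.

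For a word $w=x_1\cdots x_\ell$, the tree $T(w)$ is a path on *sites* $1,\dots,\ell$, with the branches of $x_i$ attached at site $i$. A site together with its branches is a *column*.

Put

$$M_x=\begin{pmatrix}f_x&-1\\1&0\end{pmatrix},\qquad M_w=M_{x_\ell}\cdots M_{x_1}.$$

These matrices act on the projective line, $M_x$ by $t\mapsto f_x-1/t$. A *formal word* may also contain symbols $x^{-1}$, with matrix $M_x^{-1}$.

**Definition 3.** An *admissible alphabet* consists of a simple letter $b$, a set $\Sigma$ of subsets of $b$, and a set $\Sigma_0$ with $b\in\Sigma_0\subseteq\Sigma$, satisfying the following conditions.

- (A1) If $x\in\Sigma\cup\{o\}$ and $\lambda$ is a pole of $b$ but not of $x$, then $f_x(\lambda)\ne0$.
- (A2) For each $x\in\Sigma$ there are $x'\in\Sigma$ and $z,z'\in\Sigma_0$ with $f_x+f_{x'}=f_z+f_{z'}$.
- (A3) For some nonzero $D\in\mathbb Q(\lambda)$, two formal words over $\Sigma$ act in the coordinate $\xi=1/(t-D)$ as noncommuting maps
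$$\xi\mapsto X\xi+\alpha,\qquad \xi\mapsto Y\xi+\beta.$$
Here $X,Y\in\mathbb Q(\lambda)$ are nonconstant. Among the points of the Riemann sphere where $X\ne0,\infty$, the function $Y$ has a zero but no pole.

### 2.2 Eigenvectors along the path

**Lemma 1.**

(a) If $B$ is simple, then $p_B$ and $q_B$ are coprime.

(b) Let $g\in\mathbb Z[\lambda]$. If $p_B(-j)$ and $g(-j)$ are coprime integers for some integer $j\ge1$, then $p_B$ and $g$ are coprime.

**Proof** (a) At a root of $p_{B_i}$, equation (1) gives $p_B=-q_{B_i}\prod_{j\ne i}p_{B_j}$. This is nonzero by induction.

(b) A nonconstant monic common factor has integer coefficients and positive roots. Its value at $-j$ divides both integers and has absolute value greater than 1. ∎

Let $w$ consist of simple letters and markers. Call a vector on $T(w)$ *marked* if it vanishes on the first leaves of all markers. For $\lambda\in\mathbb C$, a *$\lambda$-sequence* is a sequence $y_1,\dots,y_\ell$ such that:

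- $y_i=0$ if $x_i$ is a marker or has $\lambda$ as a pole;
- whenever $\lambda$ is not a pole of $x_i$,
$$y_{i-1}+y_{i+1}=f_{x_i}(\lambda)\,y_i,\tag2$$
with the conventions $y_0=y_1$ and $y_{\ell+1}=y_\ell$.

**Lemma 2.** Restriction to the sites is an isomorphism from the marked solutions of $Ly=\lambda y$ onto the $\lambda$-sequences.

If $\lambda$ is not a pole of $x_i$, the solution on column $i$ is $y_i$ times a vector depending only on $x_i$ and $\lambda$. This vector has no zero entry if $p_B(\lambda)\ne0$ for every branch $B$ occurring at any depth in $x_i$.

**Proof** On a branch $B$ at site $i$, the equations read $(L_B-\lambda I)y_B=y_i\mathbf e_{\rm root}$. If $p_B(\lambda)\ne0$, they determine $y_B$, and its root entry is $y_iq_B(\lambda)/p_B(\lambda)$. Substituting in the equation at site $i$ gives (2). Repeating this down the branch gives the last assertion.

If a simple letter has the pole $\lambda$, exactly one of its branches has $p_B(\lambda)=0$. A nonzero kernel vector with zero root entry would force $q_B(\lambda)=0$. So the kernel is a line spanned by a vector $z$ with nonzero root entry. Since $L_B$ is symmetric, the equations on $B$ are solvable exactly when $y_i=0$. The solution then vanishes on the other branches, and $y_B$ is a multiple of $z$. The equation at site $i$ determines this multiple uniquely.

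At a marker, the equation of the first leaf says $y_i=0$. The second leaf then behaves as the simple letter $\{P_1\}$. ∎

Along a stretch where (2) holds and $y$ is not identically zero, we call $t_i=y_i/y_{i-1}\in\mathbb C\cup\{\infty\}$ the *state* at site $i$. Then $t_{i+1}=M_{x_i}(t_i)$, and $y_i=0$ means $t_i=0$. The two end conditions are $t_1=t_{\ell+1}=1$. Away from its poles, every letter maps $0$ to $\infty$.

### 2.3 Two admissible alphabets

In the **lobster alphabet**, $b=\{P_1,P_2\}$ and $\Sigma=\Sigma_0$ consists of all four subsets of $b$.

The second alphabet uses the branches in the table below. All their vertices lie within distance 5 of the site of attachment. Put $\eta=2-\sqrt3$. Each row follows from earlier rows by (1).

| $B$ | form | $s_B(1)$ | $s_B(\eta)$ | $p_B(-1)$ | $q_B(-1)$ |
|---|---|---|---|---|---|
| $P_1$ | $[\,]$ | $\infty$ | $(1-\sqrt3)/2$ | $2$ | $1$ |
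| $P_2$ | $[P_1]$ | $1$ | $-\sqrt3$ | $5$ | $2$ |
| $P_3$ | $[P_2]$ | $0$ | $2$ | $13$ | $5$ |
| $Q$ | $[P_1,P_2]$ | $1$ | $\sqrt3$ | $31$ | $10$ |
| $Q'$ | $[Q]$ | $0$ | $(10-2\sqrt3)/11$ | $83$ | $31$ |
| $Z$ | $[P_2,P_3]$ | $0$ | $0$ | $11\cdot19$ | $65$ |
| $C$ | $[P_2,Q]$ | $1/2$ | $(1-\sqrt3)/2$ | $508$ | $155$ |
| $K$ | $[P_1,P_2,P_3]$ | $1$ | $-\sqrt3/3$ | $483$ | $130$ |
| $Z'$ | $[P_2,P_3,Z]$ | $0$ | $0$ | $29\cdot31\cdot59$ | $13585$ |
| $R$ | $[C]$ | $-1$ | $-\sqrt3$ | $37^2$ | $508$ |
| $U$ | $[K]$ | $0$ | $-2-2\sqrt3$ | $1319$ | $483$ |
| $U'$ | $[P_2,Q']$ | $0$ | $2\sqrt3$ | $13\cdot103$ | $415$ |
| $\Pi$ | $[P_1,C]$ | $1$ | $\infty$ | $6\cdot541$ | $1016$ |
| $\Pi'$ | $[P_1,C,Z]$ | $1$ | $\infty$ | $6\cdot137453$ | $212344$ |

The **5-distant alphabet** is given by

$$a=\{R\},\qquad b=\{R,P_3,Z,Z',U,U'\},\qquad e=\{R,P_3\},\qquad e'=b\setminus\{P_3\},$$

$$\Sigma_0=\big\{a,\ \{R,Z\},\ \{R,Z'\},\ b\big\},\qquad \Sigma=\Sigma_0\cup\{e,e'\}.$$

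With it we use two further letters, $\pi=b\cup\{\Pi\}$ and $\pi'=b\cup\{\Pi'\}$. The table gives

$$\begin{array}{c|ccccc}
x&\text{in }\Sigma_0&e&e'&o&\pi,\pi'\\\hline
f_x(1)&0&0&0&1&1\\
f_x(\eta)&0&2&-2&\sqrt3&\infty
\end{array}\tag3$$

**Lemma 3.** Both alphabets are admissible. In the 5-distant alphabet, $1$ and $2\pm\sqrt3$ are not poles of $b$. The letters $\pi,\pi'$ are simple and do not have the pole 1. Their common poles are $2\pm\sqrt3$ and the poles of $b$.

**Proof** *Simplicity and poles.* In the table, the children of any branch have pairwise coprime values $p_B(-1)$, except for the pair $(P_1,C)$. The same holds for the branches of $\pi$ and of $\pi'$, except for $(P_3,U')$. At $\lambda=-2$ these two pairs have the coprime values $(3,7177)$ and $(41,26849)$. Simplicity follows from Lemma 1(b).

By Lemma 1(a), the roots of $p_B$ are exactly the poles of $s_B$. So the assertions about $1$ and $2\pm\sqrt3$ can be read from the table. The polynomial $\lambda^2-4\lambda+1$ divides $p_\Pi$ and $p_{\Pi'}$. The quotients have the coprime values $541$ and $137453$ at $-1$, so they are coprime by the argument of Lemma 1(b).

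*(A1).* For lobsters, the numerators of $f_o$, $f_{\{P_1\}}$ and $f_{\{P_2\}}$ are

$$2-\lambda,\qquad \lambda^2-4\lambda+2,\qquad (2-\lambda)(\lambda^2-4\lambda+1).$$

None shares a root with $(1-\lambda)(\lambda^2-3\lambda+1)$.

For the 5-distant alphabet, the primes dividing $\prod_{B\in b}p_B(-1)$ are $11,13,19,29,31,37,59,103,1319$. For $x=o,a,e,\{R,Z\},\{R,Z'\}$, the polynomial $f_x\prod_{B\in x}p_B$ takes at $-1$ the values

$$3,\qquad 72\cdot69,\qquad 16\cdot4721,\qquad 72\cdot17159,\qquad 72\cdot4410041.$$

None is divisible by one of those primes. For $x=e'$ only the roots of $p_{P_3}$ matter. Since $13\mid p_{U'}(-1)$, the corresponding value is congruent modulo 13 to

$$(1339-415)\cdot1369\cdot209\cdot53041\cdot1319\equiv11.$$

So Lemma 1(b) applies in every case.

*(A2).* This is trivial for $x\in\Sigma_0$, and $f_e+f_{e'}=f_a+f_b$.

*(A3).* Let $\mathcal L$ be the additive group generated by the differences $f_x-f_{x'}$ with $x,x'\in\Sigma$. The products $M_xM_{x'}^{-1}$ and $M_x^{-1}M_{x'}$ show that formal words realize $t\mapsto t+s$ and $t\mapsto1/(s+1/t)$ for every $s\in\mathcal L$.

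Hence, if $D'-D$ and $1/D-1/D'$ lie in $\mathcal L$, a formal word realizes

$$t\longmapsto\Big(\frac1{t+D'-D}+\frac1D-\frac1{D'}\Big)^{-1}.\tag4$$

This map fixes $D$ and $-D'$. Its derivative at $D$ is $(D/D')^2$, so it is affine in $\xi$ with multiplier $(D'/D)^2$. Write $\varphi(z)=z+1-1/z$.

For lobsters take $D=D_{P_1}=1-\lambda$. The first map is

$$t\mapsto f_o-s_{P_1}-1/t=D+1/D-1/t.$$

It fixes $D$ and $1/D$ and has multiplier $X=D^2$. The second map is (4) with $D'=D_{P_2}=\varphi(D)$, which is available because $s_{P_1},s_{P_2}\in\mathcal L$. Its multiplier is $Y=(D^2+D-1)^2/D^4$. The only pole of $Y$ has $X=0$, and the zeros of $Y$ have $X\ne0,\infty$.

For the 5-distant alphabet take $D=D_{P_3}$. By (1), $D_Z=\varphi(D)$ and $D_{Z'}=\varphi(D_Z)$. Since $s_{P_3},s_Z,s_{Z'}\in\mathcal L$, we may use (4) with $D'=D_Z$ and with $D'=D_{Z'}$. This gives

$$X=(D_Z/D)^2,\qquad Y=(D_{Z'}/D)^2.$$

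Where $D=\infty$ we have $Y=1$. So a pole of $Y$ requires $D=0$, where $X=\infty$, or $D_Z=0$, where $X=0$. At a zero of $D_{Z'}$, both $D_Z$ and $D$ are finite and nonzero.

In each alphabet the two affine maps have multipliers different from 1 and different finite fixed points. They therefore do not commute. ∎

## 3. Prescribed Zeros in $k$-distant Trees

Fix an admissible alphabet. Constants may depend on it.

### 3.1 Short words for polynomials

**Lemma 4.** There is a finite set $\Omega_0\subset\mathbb C$, containing the poles of $b$ and of $X$, with the following property. From the list of binary coefficients of any $G\in\mathbb Z[u]$, one can compute in polynomial time a formal word $W$ over $\Sigma$ such that, for all $\lambda\notin\Omega_0$,

$$M_W(\lambda)\text{ fixes }0\iff G(X(\lambda))=0.$$

**Proof** The commutator of the two maps in (A3) is a translation $\xi\mapsto\xi+\gamma$ with $0\ne\gamma\in\mathbb Q(\lambda)$. By conjugation we obtain the translation by $\gamma X^iY^j$ from a formal word of length $O(1+|i|+|j|)$. Adding up the monomials of $G$ in this way could take exponential length. We therefore first use the algebraic relation between $X$ and $Y$ to make the coefficients bounded.

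Let $F\in\mathbb Z[u,v]$ be the irreducible equation of the curve parametrized by $(X,Y)$. Let

$$F^*=u^{\deg_uF}v^{\deg_vF}F(1/u,1/v).$$

The closure of the curve in $\mathbb P^1\times\mathbb P^1$ is the image of the Riemann sphere. By (A3), it contains a point $(u_0,0)$ with $u_0\ne0,\infty$, but not the point $(1/u_0,\infty)$. Hence $F$ and $F^*$ are coprime. Their resultant with respect to $v$ is a nonzero $\kappa_0\in\mathbb Z[u]$ in the ideal $(F,F^*)$.

On the torus $|u|=|v|=1$ we have $|F^*|=|F|$, so $|\kappa_0|=O(|F|)$ there. Put $\kappa=\kappa_0^2$. Then $\kappa/F$, extended by 0 at the zeros of $F$, is continuous on the torus. Its Fourier coefficients are real. By Fejér's theorem there is a Laurent polynomial $h$ with rational coefficients such that

$$\rho=\kappa-Fh\quad\text{satisfies}\quad|\rho|\le\tfrac12\text{ on the torus}.$$

None of these objects depends on $G$.

Let $\nu\ge1$ be least such that $2^\nu$ bounds the sum of the absolute values of the coefficients of $G$. Then $|G\rho^\nu|\le1$ on the torus, so every coefficient of $G\rho^\nu$ has absolute value at most 1. The quotient $h_1=G(\kappa^\nu-\rho^\nu)/F$ is a rational Laurent polynomial. Round its coefficients down to obtain $h_2$, and set

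$$\tilde G=G\kappa^\nu-Fh_2=G\rho^\nu+F(h_1-h_2).$$

The first expression shows that $\tilde G$ has integer coefficients and that $\tilde G(X,Y)=G(X)\kappa(X)^\nu$. The second shows that its coefficients are bounded by a constant. Its exponents have absolute value $O(\nu+\deg G)$, and it is computed in polynomial time.

Adding up the monomials of $\tilde G$ gives a formal word $W$ of length $O((\nu+\deg G)^3)$ which acts as

$$\xi\mapsto\xi+\gamma\,\kappa(X)^\nu G(X).$$

Let $\Omega_0$ consist of the poles of $b$ and the zeros and poles of $D$, $X$, $\gamma$ and $\kappa(X)$. Since $\det M_W=1$, the displayed action determines $M_W$ up to sign, and it specializes at every $\lambda\notin\Omega_0$. There $t=0$ corresponds to the finite point $\xi=-1/D(\lambda)$. This point is fixed exactly when $G(X(\lambda))=0$. ∎

### 3.2 Independent classes of eigenvalues

A formal word does not describe a tree, because it contains inverses. We now find a finite set of values of $\lambda$ on which inverses can be replaced by ordinary words. Conjugate values behave identically, so this set must contain many Galois orbits.

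**Theorem 1.** Fix a finite set $\Omega\subset\mathbb C$ containing $\Omega_0\cup\{1\}$. There is a palindrome $A$ of odd length over $\Sigma_0$, beginning with $b$ and with a $b$ among any two consecutive letters, that has the following property.

Given $m\ge16$, one can compute in time $m^{O(\log\log m)}$ a word $E=A^N$, with $N$ odd, such that

$$\Lambda=\{\lambda\in\mathbb C:\ \lambda\text{ is not a pole of }b,\ M_E(\lambda)=\pm I\}$$

satisfies:

(a) $\Lambda\cap\Omega=\emptyset$.

(b) For each $x\in\Sigma$ one can write down a word over $\Sigma$, of length $O(N)$, whose matrix is $\pm M_x^{-1}$ at every $\lambda\in\Lambda$.

(c) There is a partition $\Lambda=\Lambda_1\cup\dots\cup\Lambda_m$ in which every part contains a point with $M_E=-I$. For any $J\subseteq[m]$, one can compute in time $m^{O(\log\log m)}$ a formal word $W_J$ over $\Sigma$ such that, for every $j$ and every $\lambda\in\Lambda_j$,

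$$M_{W_J}(\lambda)\text{ fixes }0\iff j\notin J.$$

**Proof** Let $\Omega'$ be $\Omega$ without the poles of $b$. Take a palindrome $A_0$ of odd length over $\Sigma_0$ that has $b$ in every odd position and contains every letter of $\Sigma_0$. Put $A=A_0^{\,i}\,b\,A_0^{\,i}$, where $i$ is a positive multiple of all finite orders of the matrices $M_{A_0}(\lambda)$, $\lambda\in\Omega'$.

If $M_{A_0}(\lambda)$ has finite order, then $M_A(\lambda)=M_b(\lambda)\ne\pm I$. If it has infinite order, then $M_A(\lambda)=\pm I$ means $M_{A_0}(\lambda)^{2i}=\pm M_b(\lambda)^{-1}$, which holds for at most one $i$. So we can fix $i$ such that $M_A\ne\pm I$ throughout $\Omega'$.

The function $\tau=\operatorname{tr}M_A$ is asymptotic to $(-\lambda)^{|A|}$ at infinity. It therefore takes every complex value at a finite point. Choose a constant $d_0\ge2$ that exceeds

- all finite orders of $M_A(\lambda)$ with $\lambda\in\Omega'$, and
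- every positive integer $d$ such that $\tau=2\cos(\pi/d)$ at some pole of $b$.

Let $\delta$ be the degree of $X$, and put $l=\lceil\log_2(\delta m+1)\rceil$. Let $N$ be the product of the first $l$ primes above $d_0$. Then $N=2^{O(l\log l)}=m^{O(\log\log m)}$.

(a) For $\lambda\in\Omega'$, the image of $M_A(\lambda)$ in $\mathrm{PSL}_2(\mathbb C)$ is nontrivial. Its order is infinite or coprime to $N$. Hence $M_E(\lambda)\ne\pm I$.

(b) For $z\in\Sigma_0$ write $E=wzw'$. On $\Lambda$, the word $w'w$ has matrix $\pm M_z^{-1}$. For general $x$, direct multiplication and (A2) give $M_xM_z^{-1}M_{x'}=M_{z'}$. Thus $M_x^{-1}=M_z^{-1}M_{x'}M_{z'}^{-1}$.

(c) For each of the $2^l-1$ divisors $d>1$ of $N$, choose $\lambda_d$ with $\tau(\lambda_d)=2\cos(\pi/d)$. This number is algebraic and is not a pole of $b$. The matrix $M_A(\lambda_d)$ has order $2d$, and $M_E(\lambda_d)=-I$ because $N/d$ is odd.

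Galois conjugation preserves the order of the matrix, so no two of the $\lambda_d$ are conjugate. A fiber of $X$ has at most $\delta$ points. Hence the numbers $X(\lambda_d)$ have at least $(2^l-1)/\delta\ge m$ different minimal polynomials.

Clear denominators in $M_E\mp I$, take greatest common divisors of the entries, and remove the poles of $b$. This gives polynomials defining $\Lambda$ and its subset where $M_E=-I$. Resultants and (F1) then give, in time $N^{O(1)}$, the primitive integer minimal polynomials of all $X(\lambda)$ with $\lambda\in\Lambda$. They also tell us which of these polynomials come from that subset.

Divide the minimal polynomials into $m$ groups, each containing one that comes from a point with $M_E=-I$. Let $G_j$ be the product of group $j$, and put

$$\Lambda_j=\{\lambda\in\Lambda:G_j(X(\lambda))=0\}.$$

Apply Lemma 4 to $\prod_{j\notin J}G_j$ to obtain $W_J$. ∎

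### 3.3 Removing the other eigenvalues

Let $H$ be the first $(|E|-1)/2$ letters of $E$, and let $H'$ be its reversal. For $1\le i\le|A|$, let $E_i$ be the $i$-th cyclic shift of $E$ with its first letter deleted. Put

$$\Phi=*\,E_1*E_2\cdots*E_{|A|}\,*.$$

We use words of the form

$$w=H\,\Phi\,V_1\,\Phi\,V_2\cdots\Phi\,V_r\,\Phi\,H',\tag5$$

where each $V_i$ satisfies three conditions:

- its letters are simple and have all their poles in $\Omega$;
- each of its letters that does not contain $b$ lies in $\Sigma\cup\{o\}$ and stands between two letters $b$;
- at every $\lambda\in\Lambda$, it maps $\infty$ to $0$.

**Lemma 5.** For such a word $w$:

(a) If $\lambda$ is a pole of $b$, every $\lambda$-sequence is zero.

(b) If $\lambda\notin\Lambda\cup\{1\}$ is not a pole of $b$, every $\lambda$-sequence vanishes on each copy of $\Phi$. It remains zero in both directions up to the next letter with the pole $\lambda$, or up to the end of $w$.

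(c) If $\lambda\in\Lambda$, every nonzero $\lambda$-sequence enters each $V_i$ in state $\infty$. Such a sequence exists if $M_E(\lambda)=-I$.

**Proof** (a) The sequence vanishes at the markers and at all letters with the pole $\lambda$. Every other site lies between two such sites. There (2) gives $f_{x_i}(\lambda)y_i=0$, and (A1) applies.

(b) Suppose $y$ is not identically zero on some copy of $\Phi$. By (2), it has no two consecutive zeros there. So it is not identically zero on any $E_i$, and it vanishes just before and just after each of them.

Consider the two-dimensional space of solutions of (2) on the periodic word $\cdots EEE\cdots$. Let $\mathcal N_i$ be the line of solutions vanishing at site $i$. We have just shown that $\mathcal N_i=\mathcal N_{i+|E|}$ for all $i$. So every $\mathcal N_i$ is an eigenline of the shift by $|E|$, whose matrix is $M_E(\lambda)$.

This matrix is not scalar, so it has at most two eigenlines. Since $\mathcal N_i\ne\mathcal N_{i+1}$, the lines alternate with the parity of $i$. This contradicts $\mathcal N_i=\mathcal N_{i+|E|}$, because $|E|$ is odd. The last assertion follows from (2).

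(c) No letter has the pole $\lambda$, and each $V_i$ follows a marker. This proves the first assertion.

Now let $M_E(\lambda)=-I$. On the periodic word take the solution with $y_0=y_1=1$. It satisfies $y_{1-i}=y_i$, because $E$ is a palindrome, and also $y_{i+|E|}=-y_i$. At $i=(|E|+1)/2$ these two identities give $y_i=0$. Thus $H$ maps $1$ to $0$, and $H'$ maps $\infty$ to $1$.

Every cyclic shift of $E$ has matrix $-I$, so each word $*E_i$ maps $0$ to $0$. Start (5) in state 1. The state is then $0$ at every marker and $1$ at the end, so we obtain a nonzero $\lambda$-sequence. ∎

## 4. Complexity of Leader Selection

In both constructions below, the end letters of $w$ are $b$, which contains a branch of the greatest height used. The path of sites therefore extends to a spine. By duplicating elements or clauses, we may assume $m\ge16$.

### 4.1 Lobsters with candidate leaders

**Theorem 2.** Let $J_1,\dots,J_r\subseteq[m]$ be a set cover instance of size $\sigma$. In time $\sigma^{O(\log\log\sigma)}$ one can construct a lobster, a set $S_0$ of leaves of constant size, and spine vertices $v_1,\dots,v_r$ with the following properties.

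(a) Each spine vertex carries at most two pendant paths, each of length at most 2, and no other branches.

(b) A set $S\subseteq S_0\cup\{v_1,\dots,v_r\}$ is controlling if and only if $S_0\subseteq S$ and $\bigcup_{v_i\in S}J_i=[m]$.

Consequently there is $c>0$ such that, under (H), no polynomial-time algorithm approximates the smallest controlling subset of a given candidate set within $c\log n/\log\log n$ on all sufficiently large lobsters satisfying (a).

**Proof** Use the lobster alphabet and $\Omega=\Omega_0\cup\{1\}$. In the formal word

$$b^{-1}\prod_{i=1}^r\big(W_{J_i}\;\underline b\;b^{-1}\,W_{J_i}^{-1}\big),$$

replace each inverse letter by the word from Theorem 1(b). Then insert $E$ before every letter and at the end. Neither operation changes the action at any $\lambda\in\Lambda$. Call the result $V$, and take $w=H\Phi V\Phi H'$.

Let $v_i$ be the site of the $i$-th underlined letter. Let $S_0$ be the set of first leaves of the markers, so that $|S_0|=2(|A|+1)$. Property (a) is clear.

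The second leaves are not candidates, so a controlling set of candidates must contain $S_0$. Once it does, only marked eigenvectors matter. Here 1 is a pole of $b$, so Lemma 5(a,b) puts all their eigenvalues in $\Lambda$. By Lemma 5(c), each $\Lambda_j$ contains such an eigenvalue.

A marked eigenvector with $\lambda\in\Lambda_j$ has state $M_{W_{J_i}}(0)$ at $v_i$. It is therefore nonzero at $v_i$ exactly when $j\in J_i$. Proposition 1 gives (b).

Since $|S_0|$ is constant, an approximation ratio $\theta$ for the lobster gives the ratio $O(\theta)$ for set cover. Also $n\le\sigma^{O(\log\log\sigma)}$ implies $\log n/\log\log n=O(\log\sigma)$. For small $c$, the last assertion follows from (F2). ∎

### 4.2 Main theorem

When every vertex may be a leader, the construction above is not enough. Two adjacent sites already meet the support of every eigenvector with eigenvalue in $\Lambda$. We prevent such choices by giving each variable of a formula two additional eigenvectors, with eigenvalues $1$ and $\eta$. Along a long stretch they occupy alternate columns, so a single leader can meet both supports only in a few prescribed columns.

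**Theorem 3.** There is an integer constant $\omega\ge1$ with the following property. Let $\psi$ be a CNF formula of size $\sigma$, with $r$ variables and $\#\psi$ satisfying assignments. In time $\sigma^{O(\log\log\sigma)}$ one can construct a 5-distant tree $T$ of maximum degree at most 9, and an integer $\mu$, such that:

(a) every controlling set of $T$ has at least $\mu+r$ vertices;

(b) exactly $2^\mu\,\omega^r\,\#\psi$ controlling sets have $\mu+r$ vertices.

**Proof** Use the 5-distant alphabet. Let $\Omega$ contain $\Omega_0$ and the roots of $p_B$ for every branch in the table.

*Construction.*

**Step 0.** For each variable $z_i$, add the clause $z_i\vee\neg z_i$. This does not change $\#\psi$. Number the clauses by $[m]$ and apply Theorem 1. Let $J_i^+$ and $J_i^-$ be the sets of clauses containing $z_i$ and $\neg z_i$, respectively.

**Step 1.** For $J\subseteq[m]$ put

$$\Theta(J)=W_J\;e^{-1}\;(e\,\underline b\,e')\;e'^{-1}\,b^{-1}\,W_J^{-1}.$$

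Its matrix is the identity. For each $i$ form

$$b^{-1}\,o\,b^{-1}\,\pi\,b^{-1}\;\Theta(J_i^+)\,\Theta(J_i^-)\;\pi'\,b^{-1}\,o\,b^{-1}.\tag6$$

The columns of its two underlined letters are the *literal columns* of $z_i$ and $\neg z_i$.

**Step 2.** Replace each inverse letter by the word from Theorem 1(b). Cut the result into pieces: the two triples $(e\,\underline b\,e')$, and all other letters singly.

**Step 3.** Insert $E$ or $EE$ before each piece and at the end, obtaining $V_i$. Number its positions from 1. Since $|E|$ is odd, the insertions can be chosen from left to right so that:

- both letters $o$ have odd positions;
- $\pi$, $\pi'$ and the underlined letters have even positions;
- every $e$ or $e'$ outside the two triples has an even position;
- $|V_i|$ is odd.

**Step 4.** Output $T=T(w)$ with $w$ as in (5), and let $\mu$ be the number of markers.

The time and degree bounds are clear. Let $\lambda\in\Lambda$ and enter (6) in state $\infty$. The state is then $0$ at both letters $o$, at $\pi$, at $\pi'$, and at the end. At an underlined letter it is $M_{W_J}(0)$ for the corresponding $J$. Steps 2 and 3 preserve these states. In particular, Lemma 5 applies.

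We now determine all marked eigenvectors.

*The eigenvalue 1.* Only the markers have the pole 1, so each stretch between markers, and each end stretch, can be treated separately. By (3), letters of $\Sigma$ act by the involution $t\mapsto-1/t$.

Each $E_j$ has even length, so it does not map $\infty$ to $0$. The word $H$ does not map $1$ to $0$, and $H'$ does not map $\infty$ to $1$. Hence a 1-sequence vanishes on all these stretches.

In $V_i$, the letters $o,\pi,\pi',o$ act by $t\mapsto1-1/t$, which sends $\infty$ to $1$ and $1$ to $0$. They divide $V_i$ into five runs over $\Sigma$. The middle run has odd length and the other four have even length. So the state evolves as

$$\infty\xrightarrow{\,o\,}1\xrightarrow{\,\pi\,}0\xrightarrow{\text{middle run}}\infty\xrightarrow{\,\pi'\,}1\xrightarrow{\,o\,}0.$$

Thus $V_i$ carries a marked eigenvector $y^{1,i}$, unique up to scaling. These vectors span the marked eigenspace for 1. Between $\pi$ and $\pi'$, the vector $y^{1,i}$ is zero at the odd sites and nonzero at the even sites.

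*The eigenvalues $2\pm\sqrt3$.* By Lemma 5(b), an $\eta$-sequence can be nonzero only between $\pi$ and $\pi'$ in some $V_i$. Start with value 0 at $\pi$ and a nonzero value at the next site.

Outside the triples, all letters at odd positions in this stretch have $f_x(\eta)=0$. So the zeros at even sites persist. By (2) and (3), the values on a triple and on the two sites adjacent to it are proportional to

$$0,\ 1,\ 2,\ -1,\ 0.$$

Hence the sequence vanishes at every even site except the two underlined ones. In particular, it vanishes at $\pi'$.

We obtain marked eigenvectors $y^{\eta,i}$ that span the marked eigenspace for $\eta$. Their Galois conjugates have the same supports and span the marked eigenspace for $2+\sqrt3$.

*Other eigenvalues outside $\Lambda$.* Poles of $b$ are excluded by Lemma 5(a). Any remaining $\lambda\notin\Lambda$ is a pole of at most one letter in each $V_i$, by Lemma 3. Lemma 5(b), applied from both sides, shows that there is no marked eigenvector.

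*Eigenvalues in $\Lambda$.* Each $\Lambda_j$ contains an eigenvalue with a marked eigenvector. By Lemma 2 and the states found above, every marked eigenvector with $\lambda\in\Lambda_j$ has these properties:

- it vanishes on all columns $\pi$ and $\pi'$;
- it has no zero in a literal column if clause $j$ contains that literal;
- it vanishes on every other literal column.

*Counting the controlling sets.* Let $\mathcal R_i$ consist of the columns of $V_i$ and the second leaves of the two adjacent markers. These sets are pairwise disjoint and contain no first leaf. The supports of $y^{1,i}$ and $y^{\eta,i}$ lie in $\mathcal R_i$.

By Lemma 2, these two supports intersect only in the columns $\pi,\pi'$ and the two literal columns. In a literal column, both vectors are nonzero multiples of fixed vectors. So the intersection there has a constant number $\omega$ of vertices. It includes the site itself, so $\omega\ge1$.

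A controlling set $S$ contains a leaf of each marker. Exchanging the two leaves of a marker is an automorphism, so we may assume that $S$ contains all first leaves. It must also meet every $\mathcal R_i$. This proves (a).

Suppose $|S|=\mu+r$. Then $S$ has exactly one vertex $v_i$ in each $\mathcal R_i$, and $v_i$ lies in both supports. In particular, $S$ contains exactly one leaf of each marker.

Conversely, take the first leaves and any such vertices $v_1,\dots,v_r$. No eigenvector with eigenvalue outside $\Lambda$ vanishes on this set. So the set is controlling exactly when every clause contains a literal whose column holds one of the $v_i$.

The added clauses force each $v_i$ into one of its two literal columns. These choices define a truth assignment, and the original clauses require it to satisfy $\psi$. Each satisfying assignment allows $\omega^r$ choices of the $v_i$ and $2^\mu$ choices of leaves. This proves (b). ∎

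**Corollary 1.** Fix $k\ge5$, and consider $k$-distant trees with $n$ vertices and maximum degree at most 9.

(a) Under (H), the minimum number of leaders cannot be computed in polynomial time.

(b) Under ETH, there is $c>0$ such that it cannot be computed in time $2^{n^{c/\log\log n}}$.

(c) If the minimum leader sets can be counted in polynomial time, then every function in #P can be computed in time $n^{O(\log\log n)}$. In particular, (H) then fails.

**Proof** Every 5-distant tree is $k$-distant. In Theorem 3, the minimum equals $\mu+r$ exactly when $\psi$ is satisfiable. This gives (a).

For a 3-CNF formula with $m$ clauses, the tree has $n\le m^{O(\log\log m)}$ vertices. So $n^{c/\log\log n}=O(\sqrt m)$ for small $c$, and (F4) gives (b).

A monotone 2-CNF formula is satisfiable. For such a formula, Theorem 3(b) counts exactly the minimum leader sets, and this count determines $\#\psi$. Now (F3) gives (c). ∎

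## 5. Conclusion

Under (H), no enlargement of the list of MPCSs in [1] can lead to a polynomial-time exact algorithm for $k$-distant trees with $k\ge5$, even at bounded degree. For lobsters the same holds once the leaders must come from given candidates. These are worst-case statements, and they are compatible with the good behavior on random lobsters observed in [1].

Two questions are not settled here. The first is whether Theorem 3 holds for some $k<5$. The second is whether (H) can be weakened to $\mathrm P\ne\mathrm{NP}$. The only superpolynomial step in our reductions is the choice of an integer $N$ with about $m$ divisors, which supplies the $m$ Galois classes in Theorem 1.
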